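# A Short Proof of Audet's Tightness Results for Pattern Search Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1998, Audet gave three examples that limit the convergence theory of pattern search on continuously differentiable functions. The iterates may stay at a local maximizer. They may have infinitely many accumulation points, one of them with non-zero gradient. They may also have infinitely many accumulation points under Torczon's stronger assumptions. We give a shorter proof of these results, using plain coordinate search on functions of two variables with compact level sets. The first example is immediate, and we keep it. The other two follow from a single induction, which rests on two elementary comparisons. The non-stationary accumulation point is obtained with a step size that doubles after each success, and it occurs even if the best trial point is always selected. All three examples remain valid under suitable bound constraints.

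**Key words:** Pattern search, coordinate search, accumulation points, counterexamples.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a continuously differentiable function with compact level sets, to be minimized using function values only. A pattern search method compares the iterate $\mathrm x_k$ with trial points $\mathrm x_k+\Delta_kp$, where $\Delta_k>0$ is the step size and $p$ belongs to a finite pattern. Torczon [6] defines a general class of such methods and proves that they satisfy

$$\liminf_{k\to\infty}\|\nabla f(\mathrm x_k)\|=0. \tag{1}$$

She also proves that

$$\lim_{k\to\infty}\|\nabla f(\mathrm x_k)\|=0 \tag{2}$$

under three further conditions:

- **(i)** The patterns are uniformly bounded.
- **(ii)** The step sizes tend to zero.
- **(iii)** Each new iterate is at least as good as all $2n$ mandatory trial points, which are given by $n$ independent directions of the pattern and their opposites.

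We only need the simplest member of the class, *coordinate search* in $\mathbb R^2$, with $\Delta_0=1$ and a fixed factor $\lambda\in\{1,2\}$. Its trial points are

$$\mathrm x_k\pm\Delta_k(1,0)\quad\text{(horizontal)},\qquad \mathrm x_k\pm\Delta_k(0,1)\quad\text{(vertical)}.$$

A trial point is *improving* if its value is strictly less than $f(\mathrm x_k)$. If there is one, the iteration is successful: $\mathrm x_{k+1}$ is an improving point and $\Delta_{k+1}=\lambda\Delta_k$. Otherwise, $\mathrm x_{k+1}=\mathrm x_k$ and $\Delta_{k+1}=\Delta_k/2$.

Audet [2] shows by three examples that Torczon's results are tight. The central one shows that (2) can fail under the hypotheses of (1). The following theorem collects his three conclusions, in a slightly stronger form.

**Theorem 1.1** *For each of the statements below, there are a continuously differentiable function $f:\mathbb R^2\to\mathbb R$ with compact level sets and a starting point for which coordinate search behaves as stated.*

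- **(a)** *With $\lambda=1$, the iterates stay at a local maximizer that is not a local minimizer.*
- **(b)** *With $\lambda=2$, the iterates have infinitely many accumulation points, and $\nabla f\ne0$ at one of them.*
- **(c)** *With $\lambda=1$, the step sizes tend to zero and the accumulation points form the segment $[-1,1]\times\{0\}$.*

*In each case, no iteration has more than one improving trial point, and all iterates and trial points lie in the interior of $[-5,5]^2$.*

By the last sentence, the order in which the trial points are examined is irrelevant, and (iii) holds in every case. So does (i), since the pattern is fixed. Thus (c) meets all three conditions, while (b) shows that (2) can fail when only (ii) is dropped. Moreover, restricting the variables to $[-5,5]^2$ does not alter the iterates. The examples therefore apply to the bound constrained method of Lewis and Torczon [5] as well.

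The example with a non-zero gradient in [2] uses a function with three polynomial pieces, a fifth direction, and search rules that depend on the current iterate. It does not satisfy (iii). It is verified by tabulating the trial points and estimating their values in ten cases. The example for the stronger assumptions has its own function, tables and induction. The journal version [3] contains six examples; those on the rationality of the parameters and on nonsmooth functions are not considered here. Our comparisons refer to the text of [2].

We obtain (b) and (c) together from a variant of Audet's third example. From it we borrow a valley whose two sides slope in opposite directions, and a starting ordinate that forces the iterates to cross the valley forever. We make two changes. A bounded weight removes the need to compute trial values. A shear of the variables lets the same induction cover both $\lambda=1$ and $\lambda=2$. When $\lambda=2$, the trial points leave a gap on each side of a line through an accumulation point, and we tilt the function across that line without affecting the algorithm.

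Choosing a function freely where an algorithm does not evaluate it is a familiar device. It provides compact level sets in [2], and Audet, Bouchet and Bourdin [4] exploit an unsampled region in a discontinuous example. The proofs below use no result from the literature.

Throughout, $q(t)=\max\{t,0\}^2$. This function is continuously differentiable, with $q(0)=q'(0)=0$.

## 2 A limit that is a local maximizer

For (a) we repeat the example of [2]. Take $\lambda=1$, $\mathrm x_0=(0,0)$ and

$$f(x,y)=-x^2y^2+q(x^2+y^2-1).$$

The level sets are compact because $x^2y^2\le\frac14(x^2+y^2)^2$. On the unit disk $f=-x^2y^2$, so the origin is a local maximizer and not a local minimizer. For $\Delta\le1$, the trial points $(\pm\Delta,0)$ and $(0,\pm\Delta)$ have the same value as the origin. Hence every iteration is unsuccessful, which proves (a).

Replacing $-x^2y^2$ by $xy$ gives in the same way a limit with an indefinite Hessian. See Abramson [1] for a study of such second order behavior.

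## 3 A non-stationary accumulation point

We first describe the iterates on an auxiliary function $h$, for both values of $\lambda$. We then add a term that vanishes at every point evaluated when $\lambda=2$.

Put $u=x+2y$, and write $\langle u,y\rangle$ for the point $(x,y)=(u-2y,y)$. The trial points around $\langle u,y\rangle$ with step size $\Delta$ are

$$\langle u,y\rangle\pm\Delta\langle1,0\rangle\quad\text{(horizontal)},\qquad \langle u,y\rangle\pm\Delta\langle2,1\rangle\quad\text{(vertical)}.$$

Define

$$h(x,y)=q(y)\,w(u-1)+q(-y)\,w(u+1),\qquad\text{where}\quad w(t)=2-\frac1{1+t^2}.$$

This function is continuously differentiable, its gradient vanishes on the line $y=0$, and $h(-x,-y)=h(x,y)$. For $y\neq0$ it equals $y^2\,w(u-\operatorname{sign}y)$.

The weight $w(t)$ increases strictly with $|t|$. It also lies between $1$ and $2$, so that $y^2\le h\le2y^2$. These two facts give two rules, valid at any point with $y\ne0$.

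- **(H)** A horizontal trial point is improving if and only if it brings $u$ strictly closer to $\operatorname{sign}y$.
- **(V)** A vertical trial point is improving if it halves $|y|$, and is not improving if it at least doubles $|y|$. In particular, neither vertical trial point is improving when $\Delta\ge3|y|$.

The starting point is $\mathrm x_0=\langle-1,-\frac23\rangle=(\frac13,-\frac23)$. The iterations fall into finite *cycles*. In each cycle, the iterate crosses the line $y=0$, moves horizontally until $u=\operatorname{sign}y$, and waits there until the step size is small enough for the next crossing. Table 1 illustrates this, but is not used in the proof.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $u_k$ | −1 | 1 | 1 | 1 | 0 | −1 | −1 | −1 | −1 | −1/2 | 0 | 1 |
| $y_k$ | −2/3 | 1/3 | 1/3 | 1/3 | −1/6 | −1/6 | −1/6 | −1/6 | −1/6 | 1/12 | 1/12 | 1/12 |
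| $\Delta_k$ | 1 | 2 | 1 | 1/2 | 1 | 2 | 1 | 1/2 | 1/4 | 1/2 | 1 | 2 |

Table 1: The first iterates for $\lambda=2$. Cycles start at $k=0$, $3$ and $8$.

**Proposition 3.1** *Apply coordinate search to $h$ from $\mathrm x_0$, with $\lambda\in\{1,2\}$. For an integer $\ell\ge0$, put $\delta=2^{-\ell}$ and $\sigma=(-1)^\ell$. Cycle $\ell$ starts at $\sigma\langle-1,-2\delta/3\rangle$ with step size $\delta$. It moves in consecutive iterations to the points $\sigma\langle-1+t,\ \delta/3\rangle$, where*

$$
\begin{array}{lll}
t=2\delta,\,3\delta,\,4\delta,\dots,2, & \text{arriving with step size }\delta, & \text{if }\lambda=1,\\[2pt]
t=2\delta,\,4\delta,\,8\delta,\dots,2, & \text{arriving with step size }t, & \text{if }\lambda=2.
\end{array}
$$

*(For $\ell=0$, both lists reduce to $t=2$.) The cycle ends with unsuccessful iterations that bring the step size to $\delta/2$. No iteration has more than one improving trial point.*

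**Proof:** Cycle $0$ starts as stated. Assume that cycle $\ell$ does. Since $h$ and the pattern are symmetric about the origin, we may take $\sigma=1$.

*Crossing.* At the start $u=-1=\operatorname{sign}y$, so no horizontal trial point is improving, by (H). The vertical ones replace $y=-2\delta/3$ by $\delta/3$ and by $-5\delta/3$. By (V), the first is improving and the second is not. The algorithm moves to $\langle-1+2\delta,\delta/3\rangle$ with step size $\lambda\delta$. This is the entry $t=2\delta$ of the list.

*Moving.* Suppose that the algorithm has reached an entry $t<2$ with the stated step size $\Delta$. Since $\Delta\ge\delta=3y$, no vertical trial point is improving. In both lists the next entry is $t+\Delta$, so $t+\Delta\le2$. By (H), the step to the right is improving and the step to the left is not. The algorithm thus reaches the next entry. Its step size $\lambda\Delta$ equals $\delta$ if $\lambda=1$, and $2t=t+\Delta$ if $\lambda=2$, as stated.

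*Waiting.* At $t=2$ we have $u=1=\operatorname{sign}y$. By (H) and (V), the iterations are unsuccessful as long as $\Delta\ge\delta$. The step size, which is $\delta$ or $2$ on arrival, is therefore halved until it equals $\delta/2$. The iterate is

$$\langle1,\delta/3\rangle=-\langle-1,-2(\delta/2)/3\rangle,$$

so cycle $\ell+1$ starts as stated. ■

All these iterates satisfy $|u|\le1$ and $|y|\le\frac23$, hence $|x|\le\frac73$. As the step sizes are at most $2$, all iterates and trial points lie in the interior of $[-5,5]^2$ and satisfy $|u|\le5$.

Now let $\lambda=2$. We claim that every iterate and every trial point satisfies

$$u=0\qquad\text{or}\qquad\tfrac14\le|u|\le5. \tag{3}$$

By Proposition 3.1, an iterate with step size $\Delta$ has $u=\pm1$ or $u=\pm(1-\Delta)$. This iterate and its trial points therefore have $u=\pm1+m\Delta$, with $m$ an integer and $|m|\le3$. If $\Delta<\frac14$, then $|u|>\frac14$. If $\Delta\ge\frac14$, then $u$ is an integer multiple of $\frac14$, because $\Delta$ is a power of two. The claim follows.

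The objective function for (b) is

$$f(x,y)=h(x,y)+g(u),\qquad\text{where}\quad g(u)=u\,q(1-16u^2)+q(u^2-25).$$

It is continuously differentiable. Its level sets are compact, since $f\ge y^2+g(u)$ and $g(u)\to\infty$ as $|u|\to\infty$. The term $g(u)$ vanishes wherever (3) holds. By induction on $k$, coordinate search sees the same values on $f$ as on $h$, and generates the same iterates.

Fix an integer $j\ge0$. Every even cycle $\ell>j$ visits the point $\langle-1+2^{-j},\,2^{-\ell}/3\rangle$. Hence

$$(-1+2^{-j},\,0),\qquad j=0,1,2,\dots,$$

are all accumulation points. The first of them is the origin, where

$$\nabla f(0,0)=\nabla h(0,0)+g'(0)\,(1,2)=(1,2)\ne(0,0).$$

This proves (b).

## 4 A segment of accumulation points under the stronger assumptions

For (c), keep the starting point of Section 3, and take $\lambda=1$ and

$$f(x,y)=h(x,y)+q(u^2-25).$$

This function is continuously differentiable, and its level sets are compact since $f\ge y^2+q(u^2-25)$. It agrees with $h$ when $|u|\le5$, so Proposition 3.1 again describes the iterates.

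Cycle $\ell$ is finite and all its iterations use the step size $\delta=2^{-\ell}$. Hence $\Delta_k\to0$. Since $|u_k|\le1$ and $y_k\to0$, every accumulation point lies in $[-1,1]\times\{0\}$.

Conversely, an even cycle visits points with $u=-1+2\delta,\,-1+3\delta,\dots,1$. Any number in $[-1,1]$ is within $2\delta$ of one of these values. Letting $\ell\to\infty$ shows that every point of the segment is an accumulation point. This proves (c), and completes the proof of Theorem 1.1.

Finally, more smoothness does not rule out any of these examples. Redefine $q(t)$ as $t^2e^{-1/t}$ for $t>0$, keeping $q(t)=0$ for $t\le0$. All three objective functions become infinitely differentiable, and their level sets stay compact because $q(t)/t^2\to1$ as $t\to\infty$. Rule (H) is unaffected. Rule (V) still holds, because $q(|y|)\le h\le2q(|y|)$, and $q(s)\ge4q(t)>0$ whenever $s\ge2t>0$. The iterates are therefore unchanged, and the gradient at the origin in (b) becomes $e^{-1}(1,2)$.

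## References

[1] Abramson M.A. (2005), "Second-order behavior of pattern search," *SIAM Journal on Optimization* Vol. 16 No. 2, 515–530.

[2] Audet C. (1998), "Convergence results for pattern search algorithms are tight," *Center for Research on Parallel Computation, Rice University*, CRPC-TR98779.

[3] Audet C. (2004), "Convergence results for generalized pattern search algorithms are tight," *Optimization and Engineering* Vol. 5, 101–122.

[4] Audet C., Bouchet P.-Y. and Bourdin L. (2022), "Erratum, counterexample and an additional revealing poll step for a result of 'Analysis of direct searches for discontinuous functions'," arXiv:2211.09947.

[5] Lewis R.M. and Torczon V. (1996), "Pattern search algorithms for bound constrained minimization," *ICASE, NASA Langley Research Center*, TR 96-20.

[6] Torczon V. (1997), "On the convergence of pattern search algorithms," *SIAM Journal on Optimization* Vol. 7 No. 1, 1–25.
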